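# The Price of a Fixed Order in Constraint Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apt showed that propagation functions which semi-commute along a linear order need to be applied only once each, in that order. We ask how good a fixed order remains under an arbitrary pattern of semi-commutativity. Suppose that each of $k$ functions reduces one finite domain, and that only the pattern, the domain each function reduces and the domain sizes are known. We compare the best priority order with the best deterministic scheduler by their worst-case numbers of applications in the generic iteration algorithm. The ratio is always $O(\sqrt{k\log k})$ and can be $\Omega(\sqrt k)$. For a single domain it is $O(\log k)$ and can be $\Omega(\sqrt{\log k/\log\log k})$.

## 1 Introduction

Constraint propagation applies domain reducing functions until none of them has any effect. Apt [1,2] described this process by a generic algorithm that maintains a set of functions still to be tried. Two decisions determine its cost: which functions are put back into the set, and which one is taken out next.

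Semi-commutativity bears on both. If it holds along a linear order, then the Simple Iteration Lemma of [1] shows that one pass in that order suffices, which is optimal. This accounts for the `DAC` and `DPC` algorithms. When no such order exists, it is natural to hope that a well chosen order, used as a priority list, is still nearly optimal. We show that this hope fails, and we determine the loss up to a factor $\sqrt{\log k}$.

We count applications in the generic algorithm, in the worst case over all families of $k$ functions that obey the given laws and reduce one prescribed finite domain each. The results are as follows.

- Some priority order is always within a factor $O(\sqrt{k\log k})$ of the best deterministic scheduler. We prove its existence and do not claim that it can be found efficiently.
- The exponent $1/2$ is optimal, for every domain size up to $\sqrt{k/6}$. In our example a simple adaptive scheduler needs $O(k)$ applications. Every priority order needs $\Omega(k^{3/2})$, and so does every FIFO, LIFO or multi-level queue with a fixed insertion order.
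- If there is just one domain, the loss is $O(\log k)$. It is still unbounded, and can be $\Omega(\sqrt{\log k/\log\log k})$.

The choice of the next function has been studied experimentally by Wallace and Freuder [14] and by Schulte and Stuckey [13]. Bourdoncle [6] derived fixed iteration strategies from the dependency graph, and Brand and Apt [7] reduced the set of waiting functions by precomputation. The lower bounds of Berkholz and Verbitsky [5] and of Berkholz [4] hold for all propagation orders and so do not separate schedulers. Eppstein [8] and Frisk et al. [9] bound the length of relaxation schedules. We know of no published bound on the ratio studied here.

Several of our tools come from packing problems. Multiplicative prices are used as in Awerbuch, Azar and Plotkin [3], and the square root threshold as in Kleinberg [11]. Our example for several domains borrows the crossing rows and columns of the integrality gap of Garg, Vazirani and Yannakakis [10]. The order is built from the bottom, like the smallest-last ordering of Matula and Beck [12].

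Section 2 fixes the model. Section 3 analyzes runs with fixed priorities, and Section 4 extracts priorities from an arbitrary scheduler. These general results are applied to compound domains in Section 5, and Section 6 gives the corresponding example. Section 7 treats a single domain, and Section 8 lists what remains open.

## 2 Specifications and Schedulers

Recall from [1] that $f$ *semi-commutes with* $g$ if $f(g(x))\sqsubseteq g(f(x))$ for all $x$.

**Definition 1.** A *specification* $S$ consists of

- a set $V$ of $k$ function names;
- a directed graph on $V$ without loops, in which $N(u)$ is the set of out-neighbours of $u$;
- variables $1,\dots,n$ with domain sizes $d_1,\dots,d_n\ge1$;
- for each name a variable, called its *target*. Every variable is the target of some name.

Let $(D,\sqsubseteq)$ be the product of the orderings $(\mathcal P([1..d_i]),\supseteq)$. An *instance* of $S$ is a family $(f_v)_{v\in V}$ of monotonic, inflationary and idempotent functions on $D$ such that

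- $f_v$ modifies only the domain of its target;
- $f_v$ semi-commutes with $f_u$ whenever $v\notin N(u)$. □

We often identify a function with its name. The generic iteration algorithm takes the following form.

```
x := ⊥;  G := V;
while G ≠ ∅ do
    choose u ∈ G;
    G := G − {u};
    if f_u(x) ≠ x then G := G ∪ N(u) fi;
    x := f_u(x)
od
```

If $f_v(x)=x$ and $v\notin N(u)$, then $f_v(f_u(x))\sqsubseteq f_u(x)$, so $f_v$ also fixes $f_u(x)$. Hence all functions outside $G$ fix $x$, and as in [1] the algorithm ends with the least common fixpoint.

We call a loop iteration a *step*. It is *productive* if it changes $x$. At most $d_i$ productive steps apply a function with target $i$. The members of $G$ are said to be *waiting*.

**Definition 2.**

- A *scheduler* is a deterministic rule for choosing $u$. It may use $S$ and the entire history, including the values of $x$. Its *cost* is the maximum number of steps over all instances of $S$.
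- The *priority scheduler* of a linear order on $V$ always chooses the highest waiting function.
- We write $\mathit{opt}(S)$ for the least cost of a scheduler and $\mathit{pri}(S)$ for the least cost of a priority scheduler. □

Clearly $k\le\mathit{opt}(S)\le\mathit{pri}(S)$. For an acyclic graph both costs equal $k$; this is the situation of the Simple Iteration Lemma.

All our hard instances are obtained in the following way.

**Definition 3.** A *plan* is a finite rooted forest whose nodes, called *events*, are labelled by names. A child of an event labelled $u$ has its label in $N(u)$. Each event owns a value in the domain of the target of its label, and no value has two owners.

An event has *happened* in $x$ if its value is absent from $x$. The function $f_v$ of the plan removes the values of those events labelled $v$ that are roots or whose parent has happened. □

**Lemma 1 (Plan).** *The functions of a plan form an instance of $S$.*

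**Proof.** Let $R_v(x)$ be the set of values owned by the events labelled $v$ that are roots or whose parent has happened in $x$. It grows with $x$, so $f_v$ is monotonic, and it is clearly inflationary.

If $v\notin N(u)$, then no event labelled $v$ has a parent labelled $u$, so $R_v(f_u(x))=R_v(x)$. For $v=u$ this gives idempotence. In general it shows that $f_vf_u$ removes $R_u(x)\cup R_v(x)$ from $x$, while $f_uf_v$ removes at least these values. □

In particular, a walk in the graph yields an instance if it visits functions with target $i$ at most $d_i$ times, for each $i$. Under every scheduler, the productive steps on this instance follow the walk.

## 3 Runs with Fixed Priorities

**Definition 4.**

- A *tree with root $t$* is a set $A\subseteq V$ containing $t$ in which every member is reachable from $t$ by a path inside $A$.
- $N(A)$ is the union of the sets $N(u)$ for $u\in A$, and $A[i]$ is the number of members of $A$ with target $i$.
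- A *packing* is a list of trees whose numbers $A[i]$ add up to at most $d_i$, for every $i$. □

Given a linear order on $V$, let $V_t$ consist of $t$ and the functions higher than $t$. The *gain* of a tree $A$ with root $t$ is $|N(A)\cap V_t|$.

**Lemma 2 (Burst).** *Suppose that a run of a priority scheduler has $T$ steps. Then $T=k+r_1+\dots+r_k$, where for each $s$ there is a packing of $r_s$ trees of gain at least $s$.*

**Proof.** Let $v_1,\dots,v_T$ be the functions applied. Consider a step $j$ such that $v_j$ was applied before, most recently at step $j^-$. Let $m(j)$ be the last step in $[j^-..j-1]$ at which the lowest of the functions $v_{j^-},\dots,v_{j-1}$ is applied.

The *load* of a step $m$ is the number of $j$ with $m(j)=m$. Each such $j$ is the first application of $v_j$ after $m$, so these functions $v_j$ are distinct. Thus the loads are at most $k$, and they add up to $T-k$. Let $r_s$ be the number of steps of load at least $s$. Then $T=k+\sum_s r_s$.

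Fix $s$ and a step $m$ of load at least $s$. Let $e(m)$ be least such that $v_{m+1},\dots,v_{e(m)}$ include $s$ distinct functions. Then $e(m)\le j$ for some $j$ with $m(j)=m$. Hence all these functions belong to $V_{v_m}$, and those applied before step $e(m)$ are strictly higher than $v_m$.

Just after $v_m$ is taken out of $G$, no member of $V_{v_m}$ is waiting. So each $v_l$ with $m<l\le e(m)$ was inserted by a productive step in $[m..l-1]$. It follows that the functions applied productively in $[m..e(m)-1]$ form a tree with root $v_m$ and gain at least $s$.

These trees form a packing provided that the intervals $[m..e(m)-1]$ are disjoint. Suppose that $m<m'<e(m)$ and that $m'$ also has load at least $s$. As $v_m$ is strictly lower than $v_{m'}$, every $j$ with $m(j)=m'$ satisfies $m<j^-\le m'$. So $v_{m+1},\dots,v_{m'}$ already include $s$ distinct functions, contrary to the choice of $e(m)$. □

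## 4 From Schedulers to Priorities

We now play against an optimal scheduler, building a plan during its run. The moves that we are finally unable to make will determine the priorities.

Throughout, $q:=\mathit{opt}(S)$, and $w_i$ is the number of functions with target $i$.

**Lemma 3 (Pricing).** *Let $\theta>0$. There are a packing $A_1,\dots,A_e$ with $e\le q$ and a linear order on $V$ such that the numbers*
$$z_i:=\sum_{j=1}^eA_j[i],\qquad y_i:=\frac{w_iq}{k}\prod_{j=1}^e\Big(1+\frac{\theta A_j[i]}{d_i}\Big)$$
*have the following properties.*

*(i) $\sum_i y_i\le2q$.*

*(ii) Say that a tree $A$ fits if $A[i]+z_i\le d_i$ for all $i$. The gain of every tree that fits is less than its price*
$$p(A):=\sum_i A[i]\,\theta y_i/d_i .$$

**Proof.** We start with an empty plan and an empty list of trees. At any moment $z_i$, $y_i$, $p$ and fitting refer to the current list. Initially $\sum_i y_i=q$, and appending a tree increases this sum by exactly its current price.

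Call a nonempty set $U\subseteq V$ a *core* if every $t\in U$ is the root of a tree $A$ that fits and satisfies $|N(A)\cap U|\ge p(A)$. The numbers $z_i$ and $y_i$ only grow, so no new core ever appears.

Call a function *busy* if it is waiting, or if it belongs to $N(u)$ for the label $u$ of a planned event that has not yet happened. Call it *idle* otherwise. We maintain the invariant that *the set of idle functions contains no core*. Initially this set is empty.

Suppose that the scheduler chooses $t$. Let $I$ be the set of functions that would be idle after this step under the current plan. Only $t$ can become idle: any event that happens in this step has label $t$, and then $N(t)$ is put into $G$. So every core contained in $I$ contains $t$.

As long as $I$ contains a core $U$, we choose a tree $A$ with root $t$ that fits and satisfies $|N(A)\cap U|\ge p(A)$. We append $A$ to the list and add one event for each of its members, arranged along a spanning out-tree rooted at $t$. As $A$ fits, there are unused values for these events.

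If $t$ has not been applied before, its new event becomes a root of the plan. Otherwise $t$ was reinserted by a productive step after its previous application, and we take as the parent an event that happened in that step. In both cases the new event for $t$ happens in the present step, and no earlier step is affected.

After this extension all of $N(A)$ will be busy, so we replace $I$ by $I-N(A)$. This deletes at least $\max(1,p(A))$ elements. The repetition therefore stops, and the invariant is restored.

The resulting run is the run of the scheduler on the final plan. By the Plan Lemma 1 it has at most $q$ steps. Each step adds at most one idle function, so $\sum_j\max(1,p(A_j))\le q$, where each price is taken at the time of appending. This gives $e\le q$ and (i).

At the end $x$ is a common fixpoint, so all events have happened and all functions are idle. Thus there is no core. Starting with $U:=V$, we repeatedly choose some $t\in U$ witnessing that $U$ is not a core, make it the lowest member of $U$, and delete it from $U$. At that moment $U=V_t$, which gives (ii). □

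Let $H_k:=1+\frac12+\dots+\frac1k$.

**Corollary 1 (Priority).** *In the situation of the Pricing Lemma 3, suppose that every packing contains at most $b$ trees that do not fit. Then*
$$\mathit{pri}(S)\le k+2\theta qH_k+kb .$$

**Proof.** The prices in a packing add up to at most $\theta\sum_iy_i\le2\theta q$. So in the Burst Lemma 2 we have $r_s\le2\theta q/s+b$. Now sum over $s$. □

## 5 Compound Domains

**Theorem 1 (Upper Bound).** *Every specification with $k\ge2$ functions satisfies*
$$\mathit{pri}(S)=O\big(\sqrt{k\log k}\big)\cdot\mathit{opt}(S).$$
*The implied constant does not depend on the domain sizes.*

**Proof.** Take $\theta:=C\sqrt{k/H_k}$, where the constant $C$ is so large that $2^{3\theta/4}\ge\theta k$ for all $k$. Apply the Pricing Lemma 3.

A tree that does not fit satisfies $A[i]\ge d_i-z_i+1$ for some $i$. This is possible only if $z_i+w_i>d_i$; call such a variable *critical*. A packing contains at most $z_i$ such trees for a given $i$, because $(z_i+1)(d_i-z_i+1)>d_i$.

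We claim that $z_i\le6y_i/\theta$ for every critical $i$. Drop the index and put $\rho:=d/w$.

If $\rho\le4$, we use that $y$ starts at $wq/k\ge w$. Each tree $A_j$ then adds at least $\theta A_j[i]/4$ to $y$, so $y\ge\theta z/4$.

Let now $\rho>4$. For $0\le a\le w$, Bernoulli's inequality gives $1+\theta a/d\ge(1+\theta/\rho)^{a/w}$. Since $z/w>\rho-1$, we get
$$y\ge\frac{wq}{k}\,(1+\theta/\rho)^{\rho-1}.$$

- If $\rho\le\theta$, the power is at least $\frac{(\rho-1)(\rho-2)}{2}\cdot\frac{\theta^2}{\rho^2}\ge\frac{\theta^2}{6}$. Hence $y\ge w\theta^2/6\ge\theta d/6\ge\theta z/6$.
- If $\rho>\theta$, then $1+\theta/\rho\ge2^{\theta/\rho}$, so the power is at least $2^{3\theta/4}\ge\theta k$. Hence $y\ge\theta wq\ge\theta z$, because $z\le we\le wq$.

This proves the claim. So the Priority Corollary 1 applies with $b=12q/\theta$ and yields
$$\mathit{pri}(S)\le q\,(1+2\theta H_k+12k/\theta)=O\big(\sqrt{kH_k}\big)\,q.\qquad\square$$

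## 6 A Limit: the Grid Example

The lower bound holds for a class wider than the priority schedulers.

**Definition 5.** A scheduler *respects* a linear order on $V$ if, whenever two functions enter $G$ in the same step, the higher one is applied first. The initialization counts as a step here. □

Priority schedulers respect their order. So do FIFO and LIFO queues, with any number of fixed priority levels, provided that functions are inserted in a fixed order and waiting functions keep their places.

**Theorem 2 (Grid).** *Let $d\ge1$ and $k\ge6d^2$. There is a specification $S$ with $k$ functions and all domain sizes equal to $d$ such that*

*(i) every scheduler that respects some linear order has cost $\Omega(k^{3/2})$;*

*(ii) $\mathit{opt}(S)=O(k)$.*

*The implied constants do not depend on $d$.*

**Proof.** Let $K=dm$ be the largest multiple of $d$ with $6K^2\le k$. Then $K=\Theta(\sqrt k)$. There are two *sides* $\sigma\in\{0,1\}$, built from the following parts.

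- The *bank* $B_\sigma$ has $K^2$ functions, divided into $K$ *groups* of size $K$. Each of these functions has a target of its own.
- Each group has a *gate*. This is a path of $d$ functions with a common target that is used nowhere else.
- A *track* is a path of $K$ functions. Side 0 has $K$ tracks, called *rows*, and side 1 has $m$ tracks, called *columns*. For every row $i$ and column $j$ there is a variable $x_{ij}$. It is the target of $d$ functions of row $i$ and of one function of column $j$.

Besides the arcs of these paths, there are arcs

- from every function of $B_\sigma$ to the first function of every track of side $\sigma$;
- from the last function of every track to the first function of every gate of the same side;
- from the last function of a gate of side $\sigma$ to all members of its group and all members of $B_{1-\sigma}$.

This uses $3K^2+mK+2dK\le6K^2$ functions. We add isolated functions, each with its own target, to reach $k$. These are applied once each and can be ignored.

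*(i)* Call the upper $K^2$ of the $2K^2$ bank functions *high* and the others *low*. For some $\sigma$ the set $H$ of high members of $B_{1-\sigma}$ has at least $K^2/2$ elements. Then $B_\sigma$ has at least $K^2/2$ low members, and they meet at least $K/2$ groups. Choose low functions $b_1<\dots<b_r$ from distinct groups of $B_\sigma$, where $r=\lceil K/2\rceil$.

Consider a walk that starts at $b_1$ and passes from each $b_l$ to $b_{l+1}$ through a track of side $\sigma$ and the gate of the group of $b_{l+1}$. If $\sigma=0$ we use each row at most once, and if $\sigma=1$ we use each column at most $d$ times. No target is then used more than $d$ times, so the walk yields an instance.

We show by induction that when $b_l$ is applied productively, no member of $H\cup\{b_{l+1},\dots,b_r\}$ is waiting. The first application of $b_1$ is the first productive step. The other functions in question are higher and entered $G$ together with $b_1$, so the claim holds for $l=1$.

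Between the productive applications of $b_l$ and $b_{l+1}$, exactly one step inserts bank functions, namely the productive step at the end of the gate. It inserts $H$ and $b_{l+1}$ together, and none of $b_{l+2},\dots,b_r$. Hence all of $H$ is applied before $b_{l+1}$.

This completes the induction and shows that the run has at least $k+(r-1)K^2/2=\Omega(k^{3/2})$ steps.

*(ii)* A *round* on a side goes through its bank, then along each of its tracks, and then along each of its gates. It applies every function that is waiting when reached. A *phase* repeats rounds on one side until nothing is waiting there. Our scheduler performs phases on alternate sides, beginning with side 0.

Call a round *late* if it is not the first round on its side. Say that a gate *opens* when its last function is applied productively.

At the start of a late round only bank functions are waiting on that side. So if a gate opens in a late round, then all functions of that gate, and all functions of some track of that side, are productive in this round. This has two consequences.

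First, a gate opens in at most one late round, since this uses up its variable. So there are at most $4K$ openings in all. Every late round requires an opening since the start of the previous round on the same side, so there are at most $8K+2$ rounds.

Second, gates cannot open in late rounds on both sides. Otherwise some row $i$ and some column $j$ would together remove $d+1$ values of $x_{ij}$. A fifth phase would require openings in both the third and the fourth phase, so there are at most four phases.

It remains to count the insertions into $G$.

- The gates insert at most $4K\cdot K$ functions into the banks of their own sides.
- In each phase they insert at most $K^2$ functions into the opposite bank.
- In each round at most $2K$ first functions of tracks and gates are inserted.
- Every other insertion is caused by a productive step of the predecessor on a track or a gate. There are at most $d(Km+2K)\le3K^2$ such steps.

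The total is $O(K^2)$, so the run has $O(k)$ steps. □

## 7 A Single Domain

The Grid Theorem 2 exploits the separate sizes of many domains. Suppose now that $n=1$, and write $h:=d_1$. Then the semi-commutativity laws and the height $h$ of the ordering are all that is known.

**Theorem 3 (Single Domain).**

*(i) Every specification with one variable satisfies $\mathit{pri}(S)\le(4H_k+2)\,\mathit{opt}(S)$.*

*(ii) For infinitely many $k$ there is a specification with one variable and $k$ functions such that*
$$\mathit{pri}(S)=\Omega\Big(\sqrt{\log k/\log\log k}\Big)\cdot\mathit{opt}(S).$$

**Proof of (i).** Apply the Pricing Lemma 3 with $\theta=2$. We have $2q\ge y_1\ge q(1+2z_1/h)$, so $z_1\le h/2$. A tree that does not fit therefore has more than $h/2$ members, and a packing contains at most one such tree. Now use the Priority Corollary 1 with $b=1$. □

For (ii) we need a recursive construction. Let $K\ge3$ be a prime, $M:=K^2$ and $R:=K^M$. In the plane $P:=\mathbb Z_K^2$ consider the lines
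$$L(\ell,i):=\{(a,\ell a+i)\mid a\in\mathbb Z_K\}.$$
The lines of one slope $\ell$ partition $P$, and any two lines of different slopes meet.

A *module of level 0* is a path of $R$ functions, called its *entry path*. The last of these functions is the *exit* of the module and is called a *trigger*.

A *module of level $j\ge1$* consists of an *entry path* of $RK^{j-2}$ functions, a further function called its *exit*, and $K$ *lanes* indexed by $\ell\in\mathbb Z_K$. Lane $\ell$ contains

- a *bank* $B_\ell$ of $RK^{j-1}$ functions, each marked by a point of $P^{j-1}$, with all points used equally often;
- a *selector*, which is a balanced binary out-tree whose leaves are the members of $B_\ell$;
- $K$ *submodules* of level $j-1$, indexed by $(\ell,i)$ for $i\in\mathbb Z_K$.

A trigger inside a module of level $j$ has a *shadow* in that module, which is a subset of $P^j$. At level 0 it is the one-point set $P^0$. If a trigger has shadow $F$ in the submodule $(\ell,i)$, then its shadow in the enclosing module is $L(\ell,i)\times F$.

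A module of level $j\ge1$ has the following further arcs:

- from the end of its entry path to the roots of its selectors;
- from each member of $B_\ell$ to the exit of the module, and to the start of the entry path of each submodule in lane $\ell$;
- from the exit of each submodule in lane $\ell$ to the root of the selector of that lane;
- *long arcs*, from each trigger inside a submodule in lane $\ell$ to those members of $B_{\ell+1}$ whose marks lie in its shadow in that submodule.

The graph of $S$ is a module of level $M$, with one additional arc from its exit to the start of its entry path. Let $k$ be the number of its functions, and put $h:=3kRK^M$.

**Lemma 4 (Fixed Order).** $\mathit{pri}(S)\ge K^2h/3$.

**Proof.** Fix a linear order. For each module we define a walk from the start of its entry path to its exit. At level 0 it is the path itself.

At level $j\ge1$, let $b$ be the lowest function in the $K$ banks of the module, say $b\in B_\ell$. The walk follows the entry path and then the selector down to $b$. Next, for each $i$, it follows the walk of the submodule $(\ell,i)$ and returns through the selector to $b$. Finally it moves to the exit. By induction, the shadows of the triggers on this walk cover $P^j$.

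The $K+1$ selector paths and the exit contribute at most $(K+1)(2M\log_2K+2)+1\le RK^{j-2}$ functions. So the maximal length $\lambda_j$ of a walk of level $j$ satisfies $\lambda_0=R$ and $\lambda_j\le K\lambda_{j-1}+2RK^{j-2}$. This gives
$$\lambda_M\le RK^M(1+2M/K^2)=3RK^M .$$
Hence the walk of level $M$, repeated $k$ times, yields an instance.

Consider a module of level $j\ge1$ during the run on this instance. Each walk through a submodule makes every member of $B_{\ell+1}$ wait. All $RK^{j-1}$ of them are higher than $b$, so they are applied before the next productive application of $b$. There are $kK^{M-j+1}$ walks of level $j-1$. Thus the banks of each of the $M$ levels account for at least $kRK^M=h/3$ steps. □

**Lemma 5 (Adaptive Order).** $\mathit{opt}(S)\le10Kh$.

**Proof.** The scheduler calls the following procedure on the outermost module until $G$ is empty. A function is applied only if it is waiting. At level 0 only the first instruction is present.

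```
Run(X):
    go along the entry path of X;
    while some lane of X has a waiting function do      (a tour)
        for ℓ := 0 to K−1 do                            (a visit)
            while lane ℓ has a waiting function do
                go through its selector and bank, top down;
                call Run on each of its submodules
            od
        od
    od;
    apply the exit of X
```

Every function has at most $K+1$ outgoing arcs that are not long. Such arcs therefore cause at most $(K+1)h$ insertions. It suffices to show that long arcs cause at most $8Kh$, since $k+(K+1)h+8Kh\le10Kh$.

Call a step *paid* if it is productive or is the first application of its function. There are at most $h+k\le2h$ paid steps. Call a call *full* if every function on the entry path of its module is applied in it in a paid step.

The first call on a module is full. At the start of a later call, only the first function of the entry path can be waiting in that module. Hence every call that contains a tour or a productive trigger is full.

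For a call $\gamma$ of level $j$, let $F(\gamma)\subseteq P^j$ be the union of the shadows of the triggers that are productive in $\gamma$. Put
$$\mu(\gamma):=RK^j\,|F(\gamma)|/|P^j| .$$
For $j\ge1$, let $\tau(\gamma)$ be the number of tours of $\gamma$, and let $c(\gamma)$ be the number of insertions along long arcs into the $K$ banks of its module during $\gamma$. We claim that
$$c(\gamma)\le RK^{j-1}\tau(\gamma)+K\Big(\sum_{\gamma'}\mu(\gamma')-\mu(\gamma)\Big),\tag{1}$$
where $\gamma'$ ranges over the immediate subcalls of $\gamma$.

Fix $\omega\in P^{j-1}$ and consider the subcalls with $\omega\in F(\gamma')$. Let $a(\omega)$ be their number and $v(\omega)$ the number of visits that contain one of them. Let $U(\omega)\subseteq P$ be the union of the lines $L(\ell,i)$ of their submodules.

During a visit to lane $\ell$ no member of $B_{\ell+1}$ is applied, so each is inserted at most once. Writing $\mathrm E$ for the average over $\omega$, we obtain
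$$c(\gamma)\le RK^{j-1}\,\mathrm E\,v,\qquad\sum_{\gamma'}\mu(\gamma')=RK^{j-1}\,\mathrm E\,a,\qquad\mu(\gamma)=RK^{j-2}\,\mathrm E\,|U| .$$

List the $a(\omega)$ lines in order of time. Each has $K$ points. Within a tour, every counted visit except the first supplies a line whose slope differs from that of an earlier line. Such a line adds at most $K-1$ new points. Hence $|U(\omega)|\le Ka(\omega)-(v(\omega)-\tau(\gamma))$, and (1) follows.

Now sum (1) over all calls of positive level. The terms with $\mu$ telescope to at most $K$ times the sum of $\mu$ over the calls of level 0. Such a call has $\mu=0$, or else has $\mu=R$ and contains $R$ paid steps. So these terms contribute at most $2Kh$.

To bound the remaining terms, we charge each tour of level $j$ to $RK^{j-2}$ paid steps. The first and the last tour of a call are charged to the entry path of that call.

At the start of any other tour, the only waiting functions in the lanes belong to $B_0$. Since a further tour follows, a trigger in lane $K-1$ is productive during this tour. That lane can have been reactivated only by a productive trigger in lane $K-2$, and so on. So each of the $K$ lanes has a full subcall in this tour, with at least $RK^{j-3}$ paid steps on its entry path. We charge the tour to these steps.

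Each paid step is charged at most three times. So the terms $RK^{j-1}\tau(\gamma)$ add up to at most $K\cdot3\cdot2h=6Kh$, and the long arcs cause at most $8Kh$ insertions. □

**Proof of Theorem 3(ii).** By the last two lemmas, $\mathit{pri}(S)/\mathit{opt}(S)\ge K/30$. Moreover $K^M\le k\le K^{O(M)}$. So $\log k=\Theta(K^2\log K)$, and hence $K=\Theta(\sqrt{\log k/\log\log k})$. □

## 8 Conclusions

A fixed order is optimal when the failures of semi-commutativity form an acyclic graph. We showed that for arbitrary graphs and compound finite domains its worst-case loss in the generic algorithm is $k^{1/2+o(1)}$. The loss remains unbounded for a single domain.

Three questions remain. First, the bounds of Theorems 1 and 2 differ by a factor $\sqrt{\log k}$, and those of Theorem 3 by a factor $\sqrt{\log k\log\log k}$. We have not closed either gap.

Second, the Pricing Lemma 3 obtains its order from an optimal scheduler by an exhaustive search for trees. It would be useful to know what can be guaranteed in polynomial time.

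Finally, we kept the rule for updating $G$ fixed and varied only the choice of the next function. Algorithms that also discard functions by inspecting the current domains, as in [7], call for a separate analysis.

## References

1. K. R. Apt. The rough guide to constraint propagation. In *Proc. CP'99*, LNCS 1713, 1999. arXiv:cs/9909009.
2. K. R. Apt. The role of commutativity in constraint propagation algorithms. *ACM TOPLAS*, 22(6), 2000. arXiv:cs/0012010.
3. B. Awerbuch, Y. Azar, and S. Plotkin. Thr&#111;ughput-competitive on-line routing. In *Proc. FOCS*, 1993.
4. C. Berkholz. The propagation depth of local consistency. arXiv:1406.4679, 2014.
5. C. Berkholz and O. Verbitsky. On the speed of constraint propagation and the time complexity of arc consistency testing. arXiv:1303.7077, 2013.
6. F. Bourdoncle. Efficient chaotic iteration strategies with widenings. In *Formal Methods in Programming and Their Applications*, LNCS 735, 1993.
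7. S. Brand and K. R. Apt. Schedulers and redundancy for a class of constraint propagation rules. arXiv:cs/0403037, 2004.
8. D. Eppstein. Lower bounds for non-adaptive shortest path relaxation. In *Proc. WADS*, 2023.
9. S. Frisk, S. Im, P. Koutris, B. Moseley, H. Ngo, K. Pruhs, and H. Zhao. Optimal convergence of iterative methods for Datalog°. arXiv:2610.04062, 2026.
10. N. Garg, V. V. Vazirani, and M. Yannakakis. Primal-dual approximation algorithms for integral flow and multicut in trees. *Algorithmica*, 18, 1997.
11. J. M. Kleinberg. *Approximation Algorithms for Disjoint Paths Problems*. PhD thesis, MIT, 1996.
12. D. W. Matula and L. L. Beck. Smallest-last ordering and clustering and graph coloring algorithms. *Journal of the ACM*, 30(3), 1983.
13. C. Schulte and P. J. Stuckey. Efficient constraint propagation engines. *ACM TOPLAS*, 31(1), 2008.
14. R. J. Wallace and E. C. Freuder. Ordering heuristics for arc consistency algorithms. In *Proc. Ninth Canadian Conference on Artificial Intelligence*, 1992.
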